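# An Iterative Algorithm for Nonmonotone Variational Inequalities with Operators Strongly Positive on Planes in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies variational inequalities whose operator need be neither monotone nor a gradient. We assume that the operator is Lipschitz and $C^1$, and that its derivative has trace at least $\mu>0$ on every plane. For a matrix, this means that the two smallest eigenvalues of its symmetric part have a positive sum. We prove that the projected flow of such an operator on any closed convex set obeys an exact energy identity, as a gradient flow does. Consequently, bounded sequences generated by the algorithm of Liu, Gu, and Su approach the solution set in norm, under the original parameter conditions. This holds if the operator is affine, if the space is finite dimensional, or more generally under a Gårding inequality. For matrices, no weaker condition on the symmetric part suffices. We also prove that, on a bounded convex set, the projection method with a small constant step finds an $\varepsilon$-solution in $O(\varepsilon^{-2})$ steps, independently of the dimension.

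## 1. Introduction and Preliminaries

Let $H$ be a real Hilbert space of dimension at least two, and let $T:H\to H$ be nonexpansive with $C=\operatorname{Fix}(T)\neq\emptyset$. Minimizing $\frac12\langle Ax,x\rangle-\langle x,u\rangle$ over $C$ leads to the problem of finding $p\in C$ with

$$\langle Ap-u,\,x-p\rangle\ge0,\qquad\forall x\in C. \tag{1.1}$$

This problem makes sense for every bounded linear operator $A$, self-adjoint or not. Xu [1] and Marino and Xu [2] solved it iteratively when $A$ is strongly positive, that is, when $\langle Ax,x\rangle\ge\gamma\|x\|^2$ for some $\gamma>0$. Their step sizes must vary slowly. Liu, Gu, and Su [3] removed that restriction by inserting a relaxation step.

We consider the problem and their algorithm for a general operator $F:H\to H$. Let $S$ be the set of all $p\in C$ such that

$$\langle F(p),\,x-p\rangle\ge0,\qquad\forall x\in C. \tag{1.2}$$

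The algorithm is

$$x_{n+1}=y_n-\alpha_nF(y_n),\qquad y_n=\beta_nx_n+(1-\beta_n)Tx_n, \tag{1.3}$$

where $\{\alpha_n\}\subset(0,1)$ and $\{\beta_n\}$ satisfy

$$\lim_{n\to\infty}\alpha_n=0,\qquad \sum_{n=0}^\infty\alpha_n=\infty,\qquad 0<a\le\beta_n\le b<1. \tag{C}$$

The choice $F(x)=Ax-u$ gives the algorithm of [3].

Strong positivity, or strong monotonicity in the nonlinear case [4], makes the iteration contract distances. It also forces the solution to be unique. Beyond monotonicity, the usual substitutes are a potential, a Minty or weak Minty solution [5, 6], or hypotheses on the generated sequence itself [7]. Some structure is needed, since for general Lipschitz operators the cost of a solution grows exponentially with the dimension [8].

Here we ask only that areas be contracted. Throughout, $F$ is continuously Fréchet differentiable and $L$-Lipschitz, and $C$ is a nonempty closed convex set. We call $F$ *strongly positive on planes* if there is $\mu>0$ such that

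$$\langle F'(x)e_1,e_1\rangle+\langle F'(x)e_2,e_2\rangle\ge\mu\quad\text{for all }x\in C\text{ and all orthonormal }e_1,e_2. \tag{P}$$

Necessarily $\mu\le2L$. To obtain compactness we sometimes also assume a Gårding inequality: there are $\gamma>0$, $\rho\ge0$, and a nonzero orthogonal projection $Q$ of finite rank such that

$$\langle F(x)-F(y),x-y\rangle\ge\gamma\|x-y\|^2-\rho\|Q(x-y)\|^2,\qquad\forall x,y\in H. \tag{G}$$

Condition (G) always holds in finite dimension. For affine $F$ it follows from (P), by Lemma 1.6 below.

Condition (P) lies outside the classes just mentioned. For example,

$$F(s,t)=(s-3\sin s+t,\ -s+3t)$$

satisfies (P) on $\mathbb R^2$ with $\mu=1$, is not a gradient, and has three nondegenerate zeros. Given any $x^*$, choose a zero $p\ne x^*$ and put $x=p+\varepsilon F'(p)^{-1}(x^*-p)$. Then $\langle F(x),x-x^*\rangle\sim-\varepsilon\|x^*-p\|^2$, while $\|F(x)\|^2=O(\varepsilon^2)$. So no weak Minty inequality $\langle F(x),x-x^*\rangle\ge-c\|F(x)\|^2$ holds, whatever $c$ is. Note also that (P) allows the nonmonotone direction to change from point to point.

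We prove four results.

- Under (P), the projected flow of $F$ on $C$ has an energy function (Theorem 2.1).
- Under (P), (G), and (C), every bounded sequence generated by (1.3) approaches $S$ in norm. After almost every constant perturbation of $F$ in the range of $Q$, it converges strongly (Theorem 2.2).
- For matrices, (P) is exactly the condition on the symmetric part that guarantees this approach to $S$ (Theorem 2.3).
- Under (P), the projection method with a small constant step has a dimension-free polynomial complexity bound on bounded sets (Theorem 2.4).

The idea of contracting areas comes from ordinary differential equations. Eigenvalue conditions of type (P) appear in Hartman and Olech [9]. Smith [10] and Li and Muldowney [11, 12] used them to exclude periodic orbits and to prove that bounded solutions of smooth autonomous equations in $\mathbb R^n$ converge; see also [13]. These are the closest earlier results. Their convergence proofs use Pugh's closing lemma and give no rate, and they do not cover convex constraints or the iteration (1.3). To our knowledge, the energy identity and the complexity bound below are new even for $C=H=\mathbb R^n$. The passage from an energy function to the algorithm follows the pattern of Benaïm [14], and the perturbation argument follows Drusvyatskiy and Lewis [15].

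We write $P_C$ for the metric projection, $N_C$ for the normal cone, and

$$\Phi_h=P_C(I-hF),\qquad h>0.$$

The fixed points of $\Phi_h$ are the points of $S$.

**Lemma 1.1** (see [16]). *Let $\{x_n\}$ and $\{z_n\}$ be bounded sequences with $x_{n+1}=\beta_nx_n+(1-\beta_n)z_n$, where $0<a\le\beta_n\le b<1$. If $\limsup_n(\|z_{n+1}-z_n\|-\|x_{n+1}-x_n\|)\le0$, then $\|z_n-x_n\|\to0$.*

**Lemma 1.2** (see [17]). *If $T$ is nonexpansive, $x_n\rightharpoonup p$, and $x_n-Tx_n\to0$, then $Tp=p$.*

**Lemma 1.3** (see [18, Chapter III]). *For each $x\in C$ there is a unique locally Lipschitz curve $z:[0,\infty)\to C$ with $z(0)=x$ and*

$$\nu(t):=-z'(t)-F(z(t))\in N_C(z(t))\quad\text{for almost every }t.$$

*The maps $U_tx=z(t)$ form a semigroup, and $\|U_tx-U_ty\|\le e^{Lt}\|x-y\|$.*

We call $z$ a *trajectory*. For almost every $t$, the function $s\mapsto\langle\nu(t),z(s)\rangle$ has a maximum at $s=t$, so $\langle\nu,z'\rangle=0$. Together with Gronwall's inequality, this gives

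$$\|z'\|^2=-\langle F(z),z'\rangle,\qquad \max\{\|z'(t)\|,\|\nu(t)\|\}\le\|F(z(t))\|\le e^{Lt}\|F(x)\|. \tag{1.4}$$

In particular, $(t,x)\mapsto U_tx$ is Lipschitz on bounded sets. A trajectory is constant on an interval $[0,t]$, $t>0$, exactly when $x\in S$.

**Lemma 1.4.** *Let $z$ be a trajectory, $y\in H$, $t\ge0$, and $\alpha>0$. Suppose that $M$ bounds $\|y-z(t)\|$, $\|F(y)\|$, and $\|F(z(s))\|$ for $t\le s\le t+\alpha$. Then*

$$\|y-\alpha F(y)-z(t+\alpha)\|^2\le(1+2L\alpha)\|y-z(t)\|^2+K\alpha\big(\alpha+\operatorname{dist}(y,C)\big), \tag{1.5}$$

*where $K$ depends only on $L$ and $M$. Moreover, $\Phi_{t/m}^{\,m}\to U_t$ as $m\to\infty$, uniformly on bounded subsets of $C$.*

*Proof.* The vector on the left of (1.5) is

$$y-z(t)+\int_t^{t+\alpha}\big(F(z(s))-F(y)+\nu(s)\big)\,ds,$$

and the integral has norm at most $3M\alpha$. Since $\|z(s)-z(t)\|\le M\alpha$ and $\langle P_Cy-z(s),\nu(s)\rangle\le0$, we have

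$$\langle y-z(t),F(z(s))-F(y)\rangle\le L\|y-z(t)\|^2+LM^2\alpha,$$

$$\langle y-z(t),\nu(s)\rangle\le M\big(\operatorname{dist}(y,C)+M\alpha\big).$$

Expanding the square gives (1.5).

Now let $h=t/m$ and $x_k=\Phi_h^kx$, with $x$ in a bounded subset of $C$. From $\|x_{k+1}-x_k\|\le h\|F(x_k)\|$ we get $\|F(x_k)\|\le e^{Lt}\|F(x)\|$ for $k\le m$. So one constant $M$ serves for all these steps. Since $P_C$ is nonexpansive, the errors $r_k=\|x_k-U_{kh}x\|$ satisfy $r_{k+1}^2\le(1+2Lh)r_k^2+Kh^2$. Hence $r_m^2\le e^{2Lt}Kth$. □

For a Lipschitz path $\xi$ in $C$, put

$$\omega(\xi)=\int\langle F(\xi(s)),\xi'(s)\rangle\,ds.$$

This quantity is additive under concatenation and changes sign under reversal. It is continuous under uniform convergence of paths with bounded Lipschitz constants, because the derivatives then converge weakly in $L^2$. We write $[x,y]$ for the segment from $x$ to $y$.

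A *surface* is a Lipschitz map $\sigma$ from a rectangle into $C$. It is differentiable almost everywhere. Its boundary path is denoted by $\partial\sigma$, and its area is

$$\operatorname{ar}(\sigma)=\iint\|\partial_1\sigma\wedge\partial_2\sigma\|,\qquad \|v\wedge v'\|^2:=\|v\|^2\|v'\|^2-\langle v,v'\rangle^2.$$

Finally, put $\Lambda=\sup_{x\in C}\|F'(x)-F'(x)^*\|$, so that $\Lambda\le2L$.

**Lemma 1.5.** *Assume (P).*

(i) *For every surface $\sigma$, every $h>0$, every integer $k\ge0$, and every $t\ge0$,*

$$|\omega(\Phi_h^k\circ\partial\sigma)|\le\Lambda(1-h\mu+h^2L^2)^k\operatorname{ar}(\sigma),\qquad |\omega(U_t\circ\partial\sigma)|\le\Lambda e^{-\mu t}\operatorname{ar}(\sigma). \tag{1.6}$$

(ii) *Let $\xi:[0,1]\to C$ be $\ell$-Lipschitz and $d=\|\xi(1)-\xi(0)\|$. Then $\xi$ followed by $[\xi(1),\xi(0)]$ bounds a surface of area at most $\frac12\ell\sqrt{\ell^2-d^2}$.*

*Proof.* (i) Green's formula gives

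$$\omega(\partial\sigma)=\iint\big\langle(F'(\sigma)-F'(\sigma)^*)\partial_1\sigma,\ \partial_2\sigma\big\rangle$$

for smooth $\sigma$, and for Lipschitz $\sigma$ by mollification. The operator in the integrand is skew, so $|\omega(\partial\sigma)|\le\Lambda\operatorname{ar}(\sigma)$.

Let $x\in C$ and $B=I-hF'(x)$. For orthonormal $e_1,e_2$, condition (P) gives

$$\|Be_1\wedge Be_2\|\le\tfrac12\big(\|Be_1\|^2+\|Be_2\|^2\big)\le1-h\mu+h^2L^2.$$

So passing from $\sigma$ to $\tilde\sigma=(I-hF)\circ\sigma$ multiplies the area element by at most this number. Almost everywhere we have $\|D(P_C\circ\tilde\sigma)v\|\le\|D\tilde\sigma\,v\|$ for all $v\in\mathbb R^2$. The two Gram matrices, and hence their determinants, are therefore ordered, and $P_C$ does not increase the area element. Iterating proves the first estimate.

For the second estimate, take $h=t/m$ and $k=m$. The maps $\Phi_{t/m}^m$ are $e^{Lt}$-Lipschitz, so we may pass to the limit by Lemma 1.4.

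(ii) Take the cone $\sigma(s,t)=\xi(0)+s(\xi(t)-\xi(0))$. Its area is

$$\frac12\int_0^1\|(\xi(t)-\xi(0))\wedge\xi'(t)\|\,dt\le\frac\ell4\int_0^1\!\!\int_0^1\|\xi'(t)-\xi'(r)\|\,dr\,dt.$$

Now apply the Cauchy–Schwarz inequality and

$$\int_0^1\!\!\int_0^1\|\xi'(t)-\xi'(r)\|^2\,dr\,dt=2\int_0^1\|\xi'\|^2-2d^2\le2(\ell^2-d^2).\qquad\square$$

**Lemma 1.6.** *Assume (P). Let $p_0\in C$, $B=F'(p_0)$, and $\rho=\mu/4+L+4L^2/\mu$. There is a unit vector $w$ such that*

$$\langle Bx,x\rangle\ge\frac\mu4\|x\|^2-\rho\langle x,w\rangle^2,\qquad\forall x\in H. \tag{1.7}$$

*If $D$ is a ball centered at $p_0$ on which $\|F'-B\|\le\mu/8$, then*

$$\|p-q\|^2\le\frac{8\rho}{\mu}\langle p-q,w\rangle^2,\qquad\forall p,q\in S\cap D. \tag{1.8}$$

*Proof.* Choose a unit vector $w$ with $\langle Bw,w\rangle\le\mu/2$ if there is one, and any unit vector otherwise. In both cases $\langle Bv,v\rangle\ge\frac\mu2\|v\|^2$ for $v\perp w$. For $x=sw+v$ with $v\perp w$, it follows that

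$$\langle Bx,x\rangle\ge\frac\mu2\|v\|^2-2L|s|\|v\|-Ls^2\ge\frac\mu4\|v\|^2-\Big(L+\frac{4L^2}\mu\Big)s^2.$$

This is (1.7). For $p,q\in S$, adding the two inequalities (1.2) gives

$$\langle F(p)-F(q),p-q\rangle\le0. \tag{1.9}$$

If also $p,q\in D$, then $\langle B(p-q),p-q\rangle\le\frac\mu8\|p-q\|^2$, and (1.8) follows from (1.7). □

## 2. Main Results

**Theorem 2.1.** *Suppose that $F$ satisfies (P) on the closed convex set $C$. Then there is a function $V:C\to\mathbb R$ with the following properties.*

(i) *For all $x\in C$ and $t\ge0$,*

$$V(U_tx)=V(x)-\int_0^t\Big\|\frac{d}{ds}U_sx\Big\|^2ds. \tag{2.1}$$

(ii) *For all $x,y\in C$,*

$$\big|V(y)-V(x)-\omega([x,y])\big|\le\frac\Lambda\mu\,\|y-x\|\max_{[x,y]}\|F\|. \tag{2.2}$$

*In particular, $V$ is Lipschitz on bounded sets.*

(iii) *There is a constant $K$, depending only on $L$ and $\mu$, such that $|V(p)-V(q)|\le K\|p-q\|^2$ for all $p,q\in S$.*

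*Proof.* Put $E_t(x)=\int_0^t\|\frac d{ds}U_sx\|^2ds$. By (1.4), $-E_t(x)$ is the value of $\omega$ on the trajectory of $x$ over $[0,t]$. For a Lipschitz path $\xi:[0,1]\to C$ from $x$ to $y$, define

$$W_t(\xi)=\omega(U_t\circ\xi)+E_t(y)-E_t(x). \tag{2.3}$$

Consider the surface $\sigma_\delta(s,r)=U_r\xi(s)$ on $[0,1]\times[0,\delta]$. Its boundary consists of $\xi$, the trajectory of $y$, the path $U_\delta\circ\xi$ reversed, and the trajectory of $x$ reversed. By the semigroup property,

$$\omega(U_t\circ\partial\sigma_\delta)=W_t(\xi)-W_{t+\delta}(\xi).$$

So Lemma 1.5 gives

$$|W_{t+\delta}(\xi)-W_t(\xi)|\le\Lambda e^{-\mu t}\operatorname{ar}(\sigma_\delta).$$

Since $\operatorname{ar}(\sigma_\delta)\le\operatorname{ar}(\sigma_1)<\infty$ for $\delta\le1$, the limit $W(\xi)=\lim_{t\to\infty}W_t(\xi)$ exists. Summing over $t=0,\delta,2\delta,\dots$ gives

$$|W(\xi)-\omega(\xi)|\le\frac{\Lambda\operatorname{ar}(\sigma_\delta)}{1-e^{-\mu\delta}},\qquad\forall\delta>0. \tag{2.4}$$

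The functional $W$ is additive under concatenation and changes sign under reversal. If $\xi$ is closed, it bounds a surface, and $W_t(\xi)=\omega(U_t\circ\xi)\to0$ by Lemma 1.5. Hence there is a function $V$ on $C$ such that $W(\xi)=V(y)-V(x)$ for every Lipschitz path $\xi$ in $C$ from $x$ to $y$.

To prove (i), let $\xi$ be the trajectory of $x$ over $[0,\tau]$. Then, for every $t$,

$$W_t(\xi)=-\big(E_{t+\tau}(x)-E_t(x)\big)+\big(E_{t+\tau}(x)-E_\tau(x)\big)-E_t(x)=-E_\tau(x).$$

This gives (2.1).

Next take $\xi=[x,y]$. Let $\ell_\delta$ be the supremum of the lengths, over the time interval $[0,\delta]$, of the trajectories starting on this segment. Then

$$\operatorname{ar}(\sigma_\delta)\le e^{L\delta}\|y-x\|\,\ell_\delta. \tag{2.5}$$

By (1.4), $\ell_\delta\le\delta e^{L\delta}\max_{[x,y]}\|F\|$. Letting $\delta\to0$ in (2.4) proves (ii).

Finally, let $p,q\in S$, $d=\|p-q\|$, and $\delta=1/L$. By (1.2),

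$$0\le\langle F(p),q-p\rangle\le\langle F(p)-F(q),q-p\rangle\le Ld^2. \tag{2.6}$$

Hence $|\omega([p,q])|\le\frac32Ld^2$. Let $z$ be a trajectory starting on $[p,q]$, and let $\ell$ be its length over $[0,\delta]$. Since $U_tp=p$, we have $\|z(t)-p\|\le3d$ on that interval. By (1.4), (1.2), and (2.6),

$$L\ell^2\le\int_0^\delta\|z'\|^2\le\langle F(p),z(0)-z(\delta)\rangle+3Ld\ell\le\langle F(p),z(0)-p\rangle+3Ld\ell\le Ld^2+3Ld\ell.$$

Thus $\ell\le4d$, and (2.5) gives $\operatorname{ar}(\sigma_\delta)\le12d^2$. Now (2.4) proves (iii), with $K=2L+24L/(1-e^{-\mu/L})$. □

If $F=\nabla f$, then $\Lambda=0$, and (2.2) shows that $V=f$ up to a constant. In general, $V$ takes the place of the missing objective function.

**Theorem 2.2.** *Suppose that $T$ is nonexpansive with $C=\operatorname{Fix}(T)\ne\emptyset$, that $F$ satisfies (P) and (G), and that the parameters satisfy (C).*

(i) *Every bounded sequence $\{x_n\}$ generated by (1.3) is relatively compact, and its cluster points form a connected subset of $S$. In particular, $\operatorname{dist}(x_n,S)\to0$. If $S$ is totally disconnected, then $\{x_n\}$ converges strongly to a solution.*

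(ii) *There is a Lebesgue null subset of the range of $Q$, depending only on $F$ and $C$, with the following property. For every $v$ in the range of $Q$ outside this set, every bounded sequence generated by (1.3) with $F-v$ in place of $F$ converges strongly to a solution of the corresponding problem (1.2).*

*Proof.* Put $t_n=\sum_{k<n}\alpha_k$.

*Step 1: asymptotic regularity.* This step is as in [3]. Write

$$x_{n+1}=\beta_nx_n+(1-\beta_n)z_n,\qquad z_n=Tx_n-\frac{\alpha_n}{1-\beta_n}F(y_n).$$

Since $z_n-Tx_n\to0$, Lemma 1.1 applies and gives $x_n-Tx_n\to0$. Hence $y_n-x_n\to0$ and $x_{n+1}-x_n\to0$. By Lemma 1.2, all weak cluster points lie in $C$.

*Step 2: compactness.* Let $p\in C$ with $\|p\|\le\sup_n\|x_n\|$. Since $\|y_n-p\|\le\|x_n-p\|$, Step 1 gives

$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-2\alpha_n\big(\langle F(x_n),x_n-p\rangle-\varepsilon_n\big), \tag{2.7}$$

where $\varepsilon_n\to0$ does not depend on $p$. So there is a constant $M\ge\sup_n\|F(x_n)\|$ such that, for all such $p$,

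$$\|x_m-p\|^2\le\|x_n-p\|^2+M(t_m-t_n),\qquad m\ge n. \tag{2.8}$$

Let $\Delta$ be the supremum of $\limsup_k\|x_{n_k}-p\|^2$ over all weakly convergent subsequences $x_{n_k}\rightharpoonup p$. We show that $\Delta=0$.

Fix $\tau>0$. Choose $x_{n_k}\rightharpoonup p$ with $\lim_k\|x_{n_k}-p\|^2\ge\Delta-\tau^2$. Then

$$\lim_k\|x_{n_k}-y\|^2\ge\Delta-\tau^2,\qquad\forall y\in H.$$

Choose $j_k<n_k$ with $t_{n_k}-t_{j_k}\to\tau$. Passing to a subsequence, assume that $x_{j_k}\rightharpoonup p'$. Let $l_k$ minimize $\langle F(x_l),x_l-p'\rangle$ over $j_k\le l<n_k$. Passing to a further subsequence, assume that $x_{l_k}\rightharpoonup p''$ and $\|x_{l_k}-p''\|^2\to\Delta''$.

Apply (2.8) from $l_k$ to $n_k$ with the point $p''$, and from $j_k$ to $l_k$ with the point $p'$. This gives

$$\Delta''\ge\Delta-\tau^2-M\tau,\qquad \Delta''+\|p''-p'\|^2\le\Delta+M\tau.$$

Hence $\|p''-p'\|^2\le\tau^2+2M\tau$. Since $Q(x_{l_k}-p'')\to0$, condition (G) yields

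$$\liminf_k\langle F(x_{l_k}),x_{l_k}-p'\rangle\ge\gamma\Delta''-M\|p''-p'\|.$$

Now sum (2.7) from $j_k$ to $n_k-1$ with the point $p'$, and let $k\to\infty$. We obtain

$$\Delta-\tau^2\le\Delta-2\tau\Big(\gamma(\Delta-\tau^2-M\tau)-M\sqrt{\tau^2+2M\tau}\Big).$$

Cancel $\Delta$, divide by $\tau$, and let $\tau\to0$. This gives $\Delta=0$.

Thus $\{x_n\}$ is relatively compact and $\operatorname{dist}(y_n,C)\to0$. Its cluster set $\Omega$ is a compact subset of $C$. It is connected because $x_{n+1}-x_n\to0$.

*Step 3: the iterates follow the flow.* Let $x_{n_k}\to p$, and let $m_k$ be the first index with $t_{m_k}\ge t_{n_k}+1$. For $n_k\le n\le m_k$, put $r_n=\|x_n-U_{t_n-t_{n_k}}p\|$. The trajectory of $p$ consists of fixed points of $T$, so $\|y_n-U_{t_n-t_{n_k}}p\|\le r_n$. Lemma 1.4 gives

$$r_{n+1}^2\le(1+2L\alpha_n)r_n^2+K\alpha_n\big(\alpha_n+\operatorname{dist}(y_n,C)\big)$$

for $n_k\le n<m_k$, with $K$ independent of $k$. By the discrete Gronwall inequality,

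$$\lim_{k\to\infty}\ \max_{n_k\le n\le m_k}\|x_n-U_{t_n-t_{n_k}}p\|=0. \tag{2.9}$$

In particular, $x_{m_k}\to U_1p$. Hence $U_1\Omega\subset\Omega$.

*Step 4: the set $V(S\cap\Omega)$ is null.* Here $V$ is the function of Theorem 2.1. Cover $S\cap\Omega$ by finitely many balls $D$ as in Lemma 1.6. By (1.8) and Theorem 2.1(iii),

$$|V(p)-V(q)|\le K'\langle p-q,w\rangle^2,\qquad\forall p,q\in S\cap D.$$

Divide the range of $\langle\cdot,w\rangle$ on $D$ into $m$ equal intervals. Then $V(S\cap D)$ is covered by $m$ sets of diameter $O(m^{-2})$, so it has measure zero.

*Step 5: cluster points are solutions.* Put $v_n=V(P_Cx_n)$. This sequence is bounded, and $v_{n+1}-v_n\to0$. Suppose that it does not converge. By Step 4 we can choose

$$\liminf_nv_n<c<c'<\limsup_nv_n,\qquad c\notin V(S\cap\Omega).$$

There are indices $n_k<n_k'$ tending to infinity such that

$$v_{n_k}\le c,\qquad v_n>c\ \ \text{for }n_k<n\le n_k',\qquad v_{n_k'}\ge c'.$$

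We may assume that $x_{n_k}\to p\in\Omega$. Then $V(p)=c$, so $p\notin S$. By (2.1), $V(U_tp)\le c$ for all $t$, and $V(U_1p)<c$.

For large $k$, (2.9) shows that $v_n<c'$ for $n_k\le n\le m_k$, and hence $m_k<n_k'$. It also shows that $v_{m_k}<c$. This contradicts the choice of $n_k$ and $n_k'$.

Therefore $\{v_n\}$ converges, and $V$ is constant on $\Omega$. For $p\in\Omega$, Step 3 now gives $V(U_1p)=V(p)$. By (2.1), the trajectory of $p$ is constant, so $p\in S$. This proves (i).

*Step 6: proof of (ii).* By (G), the operator $F+\rho Q$ is Lipschitz and strongly monotone. So $R=(F+\rho Q+N_C)^{-1}$ is single valued, everywhere defined, and $1/\gamma$-Lipschitz. On the range of $Q$, define the Lipschitz map

$$\Psi(z)=z-\rho\,QR(z).$$

By the area formula [19], for almost every $v$ the set $\Psi^{-1}(v)$ has only finitely many points in each ball.

If $p$ solves (1.2) for $F-v$, then $z=v+\rho Qp$ satisfies $p=R(z)$ and $\Psi(z)=v$. So for almost every $v$, each bounded set contains only finitely many solutions. The operator $F-v$ satisfies (P) and (G), and part (i) shows that the connected set $\Omega$ is a single point. □

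Boundedness of $\{x_n\}$ is automatic if $T$ has bounded range. Indeed, in that case $\|x_{n+1}\|\le(1+L\alpha_n)b\|x_n\|+\text{const}$, and $(1+L\alpha_n)b\to b<1$. It is also automatic for a strongly positive $A$, as in [3]. Then (P) holds with $\mu=2\gamma$ and $S$ is a single point, so Theorem 2.2 contains the theorem of [3].

We now return to problem (1.1). For a bounded linear operator $A$, put

$$\mu(A)=\inf\{\langle Ae_1,e_1\rangle+\langle Ae_2,e_2\rangle:\ e_1,e_2\text{ orthonormal}\}.$$

This number depends only on the symmetric part $(A+A^*)/2$.

**Theorem 2.3.** *Fix parameters satisfying (C), and let $F(x)=Ax-u$ in (1.3).*

(i) *If $\mu(A)>0$, then the conclusions of Theorem 2.2 hold for every $u$ and every nonexpansive $T$ with a fixed point. The projection $Q$ can be taken of rank one.*

(ii) *Let $B$ be bounded and self-adjoint, with $\langle Be_1,e_1\rangle+\langle Be_2,e_2\rangle\le0$ for some orthonormal pair. Then there are an operator $A$ with symmetric part $B$, a metric projection $T$, and a bounded sequence generated by (1.3) with $u=0$, such that $S=\{0\}$ and $\inf_n\|x_n\|>0$.*

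(iii) *Let $H$ be finite dimensional, and let $B$ be symmetric with eigenvalues $\lambda_1\le\lambda_2\le\cdots$. Then $\operatorname{dist}(x_n,S)\to0$ for every $A$ with symmetric part $B$, every $u$, every nonexpansive $T$ with a fixed point, and every bounded generated sequence, if and only if*

$$\lambda_1+\lambda_2>0.$$

*Proof.* (i) Condition (P) holds with $\mu=\mu(A)$, and (1.7) gives (G) with $Q$ of rank one.

(ii) Let $E$ be the plane spanned by $e_1,e_2$. Let $P$ be the orthogonal projection onto $E$, and let $J$ be the rotation of $E$ through a right angle. Fix $\tau>\|B\|$ and put

$$A=B+\tau JP+PB(I-P)-(I-P)BP.$$

The operator $A-B$ is skew. For $x\in E$ we have $Ax=PBx+\tau Jx\in E$, and $\langle Ax,Jx\rangle>0$ if $x\ne0$. So $A|_E$ has no real eigenvector. Its eigenvalues $\lambda,\bar\lambda$ are nonreal, and $\operatorname{Re}\lambda\le0$ because its trace is nonpositive. Hence there is a norm $|\cdot|_*$ on $E$ with

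$$|(I-\alpha A)x|_*=|1-\alpha\lambda|\,|x|_*\ge|x|_*,\qquad\forall x\in E,\ \alpha>0.$$

Let $C$ be the closed unit disk of $E$, and let $T=P_C$. A nonzero solution of (1.1) would be a real eigenvector of $A|_E$, so $S=\{0\}$.

Start from any $x_0\in E\setminus\{0\}$. The sequence stays in $E$, and it is bounded because $T$ has bounded range. If $x_n\in C$, then $y_n=x_n$; otherwise $\|y_n\|\ge1$. Therefore

$$|x_{n+1}|_*\ge\min\{|x_n|_*,c_0\},$$

where $c_0>0$ is the minimum of $|\cdot|_*$ on the unit circle. So $\inf_n\|x_n\|>0$.

(iii) In finite dimension, the infimum defining $\mu(B)$ is attained and equals $\lambda_1+\lambda_2$. Apply (i) and (ii). □

When $P_C$ itself is available, the area argument becomes quantitative and needs no compactness.

**Theorem 2.4.** *Suppose that $F$ satisfies (P) on the closed convex set $C$. Put $\kappa=L/\mu$, and let $0<h\le\mu^2/(100L^3)$. Let*

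$$x_0\in C,\qquad x_{n+1}=P_C\big(x_n-hF(x_n)\big), \tag{2.10}$$

*and suppose that this sequence has diameter at most $R<\infty$, as it does when $\operatorname{diam}C\le R$.*

(i) *We have*

$$\sum_{n=0}^\infty\|x_{n+1}-x_n\|^2\le3hR\|F(x_0)\|+60\kappa^2R^2. \tag{2.11}$$

*Consequently, for $h=\mu^2/(100L^3)$, an iterate with $\operatorname{dist}\big(0,F(x_n)+N_C(x_n)\big)\le\varepsilon$ occurs within*

$$1+O\!\left(\frac{\kappa^6L^2R^2+\kappa^2LR\|F(x_0)\|}{\varepsilon^2}\right)$$

*steps, where the implied constant is absolute.*

(ii) *If (G) also holds, then $\{x_n\}$ converges strongly to a point of $S$.*

*Proof.* (i) Write $\Phi=\Phi_h$, $\theta=hL$, and $d_n=\|x_{n+1}-x_n\|$. Fix $N\ge1$ and put $E=\sum_{n<N}d_n^2$. Since $\kappa\ge1/2$, we have

$$\theta\le\frac1{100\kappa^2}\le\frac1{25},\qquad 1-h\mu+h^2L^2\le1-\frac{h\mu}2.$$

Let $\Pi$ be the closed polygon with vertices $x_0,x_1,\dots,x_N,x_0$. We estimate $\omega(\Pi)$ from above and from below.

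The projection inequality gives $h\langle F(x_n),x_{n+1}-x_n\rangle\le-d_n^2$. Since $F$ is $L$-Lipschitz, it follows that

$$h\,\omega(\Pi)\le-\Big(1-\frac\theta2\Big)E+hR\|F(x_0)\|+\frac\theta2R^2. \tag{2.12}$$

For the lower bound, put $\omega_k(\xi)=\omega(\Phi^k\circ\xi)$. By Lemma 1.5, $\omega_k(\Pi)\to0$. Hence

$$\omega(\Pi)=\sum_{k=0}^\infty\big(\omega_k(\Pi)-\omega_k(\Phi\circ\Pi)\big). \tag{2.13}$$

Let $\Pi'$ be the closed polygon with vertices $x_1,\dots,x_{N+1},x_1$. As a formal sum of paths, $\Pi-\Phi\circ\Pi$ equals $(\Pi-\Pi')+(\Pi'-\Phi\circ\Pi)$.

The first term is the quadrilateral with vertices $x_0,x_1,x_{N+1},x_N$. It bounds two triangles of total area at most $R^2$.

The second term is the sum, over the sides $[y,y']$ of $\Pi$, of the closed paths $[\Phi y,\Phi y']-\Phi\circ[y,y']$. We apply Lemma 1.5(ii) to each of them, using that $\Phi$ is $(1+\theta)$-Lipschitz. The closing side contributes area at most $\frac12(1+\theta)^2R^2\le R^2$. With $\ell_n=(1+\theta)d_n$, the side $[x_n,x_{n+1}]$ contributes at most

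$$\frac12\ell_n\sqrt{\ell_n^2-d_{n+1}^2}\le\frac{\ell_n^2}{32\kappa}+2\kappa(\ell_n^2-d_{n+1}^2).$$

The last terms almost telescope:

$$\sum_{n<N}\ell_n^2\le2E,\qquad \sum_{n<N}(\ell_n^2-d_{n+1}^2)\le3\theta E+R^2.$$

So the total area $\mathcal A$ of all these surfaces satisfies

$$\mathcal A\le2R^2+\frac E{16\kappa}+2\kappa(3\theta E+R^2).$$

By Lemma 1.5(i), the $k$th term of (2.13) has absolute value at most $2L(1-h\mu/2)^k\mathcal A$. Hence $h|\omega(\Pi)|\le4\kappa\mathcal A$. Combining this with (2.12), we obtain

$$\Big(1-\frac\theta2-\frac14-24\kappa^2\theta\Big)E\le hR\|F(x_0)\|+\Big(\frac\theta2+8\kappa+8\kappa^2\Big)R^2.$$

The bracket on the left is at least $0.49$, and the bracket on the right is at most $25\kappa^2$. Letting $N\to\infty$ proves (2.11).

Finally, the vector

$$g_{n+1}=\frac{x_n-x_{n+1}}h+F(x_{n+1})-F(x_n)$$

belongs to $F(x_{n+1})+N_C(x_{n+1})$, and $\|g_{n+1}\|\le2d_n/h$. The bound on the number of steps follows.

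(ii) By (i), $d_n\to0$ and $g_n\to0$. If $x_{n_k}\rightharpoonup p$, then $p\in C$ and

$$\langle F(x_{n_k}),x_{n_k}-p\rangle\le\langle g_{n_k},x_{n_k}-p\rangle\to0.$$

So (G) gives $x_{n_k}\to p$, and hence $\Phi p=p$. Thus the sequence is relatively compact, and its cluster set $\Omega$ is a compact connected subset of $S$.

Suppose that $\Omega$ has more than one point. Take $p_0\in\Omega$, and let $B$, $w$, and $D$ be as in Lemma 1.6. Let $Z$ be the component of $p_0$ in the intersection of $\Omega$ with a smaller concentric closed ball. By the boundary bumping theorem for continua, $Z$ has more than one point. By (1.8), $\langle\cdot,w\rangle$ is injective on $Z$. So $Z$ is an arc.

Let $x\in C\cap D$, and suppose that a nearest point $z$ of $Z$ to $x$ is not an endpoint. We claim that

$$\|\Phi x-z\|\le\eta\,\|x-z\|,\qquad\eta:=\sqrt{1-h\mu}<1. \tag{2.14}$$

The distance to $x$ has an interior minimum on the arc at $z$. So there are distinct points $z',z''\in Z$, arbitrarily close to $z$, at the same distance from $x$. The vector $m=x-(z'+z'')/2$ is orthogonal to $z'-z''$. By (1.9),

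$$\langle B(z'-z''),z'-z''\rangle\le\frac\mu8\|z'-z''\|^2.$$

Therefore (P) gives $\langle Bm,m\rangle\ge\frac{7\mu}8\|m\|^2$. Letting $z',z''\to z$ and using $\|F'-B\|\le\mu/8$ on $D$, we get

$$\langle F(x)-F(z),x-z\rangle\ge\frac{3\mu}4\|x-z\|^2.$$

Since $\Phi z=z$ and $hL^2\le\mu/2$, this proves (2.14). In particular,

$$\operatorname{dist}(\Phi x,Z)\le\eta\operatorname{dist}(x,Z),\qquad \|\Phi x-x\|\le2\operatorname{dist}(x,Z).$$

Fix $z_0\in Z$ that is not an endpoint. The last two inequalities hold for all $x\in C$ within some distance $\delta>0$ of $z_0$. Since $z_0\in\Omega$, there is $n$ with

$$\Big(1+\frac2{1-\eta}\Big)\|x_n-z_0\|<\delta.$$

By induction, all later iterates stay within $\delta$ of $z_0$, and their step lengths are bounded by a convergent geometric series. So the sequence converges, which contradicts the assumption on $\Omega$. Hence $\Omega$ is a single point, and the proof is complete. □

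**Remark 2.5.** The necessity in Theorem 2.3 concerns conditions on the symmetric part alone; we do not claim that every individual $A$ with $\mu(A)\le0$ fails. In infinite dimension, that theorem leaves undecided the case in which $\mu(A)=0$ and the infimum is not attained. When $A$ is self-adjoint and indefinite, the points of $S$ are first-order stationary points of the quadratic function on $C$ and need not be minimizers.
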